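# Intersectional Fairness in Reinforcement Learning without Separator Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Oracle-efficient algorithms for intersectionally fair reinforcement learning (RL) combine a single-objective RL oracle with an optimization oracle over a class of groups. In large state spaces, their polynomial guarantees require the class to have a small separator set. We ask whether the RL oracle can supply this structure itself, since an efficient implementation reads the reward at only a few states. Suppose it reads $n$ states in $R\le n^{1/3}$ adaptive batches. We show that, for arbitrary classes of exponentially many groups and small constant error, the optimal cost of a black-box reduction is $n^{\Theta(R)}$, whatever the number of states. If the RL algorithm is also accurate on differences of two group rewards, the cost is polynomial for every $R$: the states it reads on the zero reward form an approximate separator. Our reduction never poses such a difference, yet without this guarantee the cost can be $2^{\Omega(\sqrt n)}$.

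## 1 Introduction

When a policy routes mobile clinics or repair crews, each state it visits stands for some people, and the reward earned there goes to them. A policy with high total reward can still neglect a subpopulation, often one defined by several attributes at once (Kearns et al., 2018). Eaton et al. (2025) therefore seek a distribution over policies that maximizes the reward of the worst-off group in an exponentially large class $\mathcal G$.

They reduce this problem to ordinary RL and linear optimization over $\mathcal G$. Beyond tabular MDPs, their reduction is polynomial when $\mathcal G$ has a *separator set*, a small set of states on which any two groups differ. Many natural classes have none. For example, $N$ income thresholds need $N-1$ states. For general classes they use fictitious play, with no polynomial rate, and the lower bound of Hazan and Koren (2016) suggests that no such rate is possible.

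That lower bound treats the best-response oracle as opaque. An RL algorithm, however, receives the reward as a subroutine, and we can see where it evaluates it. Two rewards that agree at those states lead to the same policy, which is close to what a separator provides. The difficulty is that the states themselves change with the reward. This leads to our question:

> Can the states that an RL algorithm looks at replace a separator set?

### 1.1 Our Results

Suppose the RL algorithm has error $\epsilon$ and reads the reward at $n$ states in $R$ batches. Let $K$ be the sum of $n$, $R$, the horizon, $\log|\mathcal G|$, $1/\epsilon$ and $\log(1/\delta)$, where $\delta$ is the failure probability.

1. For every MDP and every $\mathcal G$, a $3\epsilon$-optimal fair distribution can be found at cost $K^{O(R)}$. This needs accuracy only on nonnegative combinations of group rewards, the kind Eaton et al. use. The cost is polynomial for constant $R$, which includes methods that gather data first and consult the reward afterwards. See Section 3.1.
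2. If the algorithm is also accurate on differences of two group rewards, then error $7\epsilon$ can be reached at cost $K^{O(1)}$, however adaptive the algorithm is. See Section 3.2.
3. Without that extra guarantee, the first result is optimal up to the constant in the exponent. Every black-box reduction costs $n^{\Omega(R)}$ for $R\le n^{1/3}$, and $2^{\Omega(\sqrt n)}$ when $R$ is unrestricted. This holds in a known deterministic MDP with constant reward. See Section 3.3.

To our knowledge, these are the first polynomial guarantees for this problem that need no structure on the groups or the dynamics beyond the existence of the RL algorithm.

### 1.2 Related Work

#### 1.2.1 Fair and Constrained Reinforcement Learning

The closest work is Eaton et al. (2025), whose model and group oracle we adopt. Miryoosefi et al. (2019) and Miryoosefi and Jin (2022) reduce constrained RL to scalar and reward-free RL, with the constraints given explicitly. Zhang et al. (2020) explore tabular MDPs by running a particular algorithm with zero reward. Our zero-reward argument applies to any algorithm. It adapts the classical proof that adaptivity barely helps for linear problems on symmetric convex classes (Bakhvalov, 1971; Gal and Micchelli, 1980).

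#### 1.2.2 Oracle-Efficient Online Learning

Follow the Perturbed Leader (FTPL; Kalai and Vempala, 2005) is oracle-efficient given a separator (Syrgkanis et al., 2016; Dudík et al., 2020). It is also efficient when contexts have bounded density with respect to a known measure (Block et al., 2022; Haghtalab et al., 2022), and Deng et al. (2024) use this for multi-group learning. Policies need not satisfy any such density bound. We use the standard FTPL analysis, with a stability argument like that of Neel et al. (2019). What is new is to nest FTPL along the queries of the opposing player.

#### 1.2.3 Games with Best-Response Oracles

Hazan and Koren (2016) show that $N\times N$ games need about $\sqrt N$ time with opaque oracles. Assos et al. (2023) give upper bounds that are exponential in the Littlestone dimension. Okoroafor et al. (2026) obtain polynomial time when the payoff is an expectation over a fixed distribution, whereas our learner controls the distribution.

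Our lower bound uses a chain of secrets revealed one at a time, as in Blum (1994) and Hazan and Koren (2016). It hides later groups behind decoys, as Wu (2026) does in transductive learning. The new requirement is that the best response be computed from a few visible queries without exposing the chain.

## 2 Model and Preliminaries

Fix an episodic MDP with finite state space $\mathcal S$, horizon $H$ and reward $r(s,a)\in[0,1]$. No bound below depends on $|\mathcal S|$. Let $\Pi$ be a policy class and $\Delta\Pi$ the finitely supported distributions on it. For $f:\mathcal S\to\mathbb R$ and $D\in\Delta\Pi$, write

$$v_D(f)=\frac1H\,\mathbb E_{\pi\sim D}\,\mathbb E_\pi\Big[\sum_{h=0}^{H-1}r(s_h,a_h)f(s_h)\Big].$$

For a group $g\in\mathcal G\subseteq\{0,1\}^{\mathcal S}$, this is its average reward. Let $\mathcal G^+$ be $\mathcal G$ with the constant function $\mathbf 1$ adjoined as a separate element, and put $\Gamma=\ln(4|\mathcal G^+|)$.

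Given targets $\alpha,\beta\in[0,1]$, let $u_D(g)=v_D(g)-\alpha$ for $g\in\mathcal G$, and let $u_D(\mathbf 1)=v_D(\mathbf 1)-\beta$. Thus $u_D$ takes values in $[-1,1]$. Our problem is

$$u^*=\sup_{D\in\Delta\Pi}\ \min_{g\in\mathcal G^+}u_D(g).\tag{1}$$

We call $D$ *$\nu$-optimal* if $\min_g u_D(g)\ge u^*-\nu$. Taking $\alpha=\beta=0$ gives max-min fairness. Corollary 3.6 treats the maximization of total reward under group constraints.

### 2.1 Oracles

**Definition 2.1 (OPT oracle).** Given states $s_1,\dots,s_t$ and real weights $c_1,\dots,c_t$, OPT returns a $g\in\mathcal G$ minimizing $\sum_i c_i\,g(s_i)$. A returned group can be evaluated at any state.

**Definition 2.2 (Solver).** An *$(n,R)$-tree* is a deterministic procedure with query access to a function $f$. In each of $R$ batches it *probes* a list of states, chosen from the earlier answers, and receives the values of $f$ there. It makes at most $n$ probes in total and then outputs a policy $\pi\in\Pi$.

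An *$(n,R)$-solver* is a distribution over such trees, which may depend on the MDP and on $\mathcal G$. It is *$\epsilon$-accurate on $f$* if

$$\mathbb E\Big[\sup_{\pi'\in\Pi}v_{\pi'}(f)-v_\pi(f)\Big]\le\epsilon .$$

It is *$\epsilon$-accurate* if this holds for all $f\in\operatorname{conv}\mathcal G^+$. It is also *sign-tolerant* if the same bound holds for all $f=g-g'$ with $g,g'\in\mathcal G^+$.

Up to shifting and scaling, the Lagrangian rewards of Eaton et al. have the form $r\cdot f$ with $f\in\operatorname{conv}\mathcal G^+$. An accurate solver is thus an implementation of their best-response oracle. If a solver is $\epsilon$-accurate on the symmetric convex hull of $\mathcal G^+$, then running it on $f/2$ gives a sign-tolerant solver with error $2\epsilon$.

A reduction may draw trees from the solver. In one *solver call*, it gives a tree answers to some initial batches and receives the next batch or the output. For an online RL algorithm whose batches end between episodes, this amounts to saving its memory after each batch and resuming with fresh episodes.

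The *cost* of a reduction counts oracle calls, states passed to OPT, group evaluations, episodes and arithmetic operations. Throughout, $\epsilon,\delta\in(0,1)$ and

$$K=n+R+H+\Gamma+1/\epsilon+\ln(1/\delta).$$

## 3 Algorithms and Theoretical Results

Both upper bounds use one subroutine, which we describe first. The regulator, who picks groups, holds $k$ partly specified groups and commits to their values only when needed.

A *cell* is a nonempty set of the form $\{g\in\mathcal G^+:g|_X=z\}$. For a tuple of cells $\mathbf C=(C_1,\dots,C_k)$, define

$$\Phi(D,\mathbf C)=\frac1k\sum_{i=1}^k\min_{g\in C_i}u_D(g).$$

At $\mathbf C^0=(\mathcal G^+,\dots,\mathcal G^+)$, this is the objective of (1). Algorithm 1 reduces maximizing $\Phi(\cdot,\mathbf C)$ to the same task for cells whose values on a set $Z$ are also fixed. A procedure Inner handles those finer cells.

> **Algorithm 1: Refine$(\mathbf C,Z,\text{Inner})$**
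>
> *Parameters:* $m\ge\max(1,|Z|)$ and $\gamma,\delta'\in(0,1)$.
>
> 1. Set $\sigma=8m/\gamma$, $T=\lceil 8m^2/\gamma^2\rceil$ and $L_0=0$.
> 2. For $t=1,\dots,T$:
>    - For each $i$, draw $\xi_i$ uniformly from $[0,\sigma]^Z$, and find $g_i\in C_i$ minimizing $L_{t-1}(g)+\langle\xi_i,g|_Z\rangle$.
>    - Let $\mathbf C_t$ consist of the cells $\{g\in C_i:g|_Z=g_i|_Z\}$, and set $D_t=\text{Inner}(\mathbf C_t)$.
>    - Form the empirical estimate $\hat u_t$ of $u_{D_t}$ from $\lceil(\Gamma+\ln(1/\delta'))/\gamma^2\rceil$ episodes. Set $L_t=L_{t-1}+\hat u_t$.
> 3. Return $\bar D=\frac1T\sum_tD_t$.

To minimize over a cell, add a large multiple of $\sum_{s\in X}|g(s)-z(s)|$, which is affine in the Boolean values $g(s)$. One OPT call and a comparison with $\mathbf 1$ then suffice.

**Lemma 3.1 (Refinement).** *Suppose Inner always returns an element of $\Delta\Pi_0$, for a fixed finite set $\Pi_0$, and*

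$$k\ \ge\ \frac{2}{\gamma^2}\Big(\big\lceil\Gamma/\gamma^2\big\rceil\ln|\Pi_0|+\ln\frac1{\delta'}\Big).\tag{2}$$

*Then with probability at least $1-2T\delta'$,*

$$\Phi(\bar D,\mathbf C)\ \ge\ \frac1T\sum_{t=1}^T\Phi(D_t,\mathbf C_t)-7\gamma .$$

*Proof.* See Appendix A.1. ∎

The bound on probes supplies a small set $\Pi_0$. Draw $M=\lceil(k\Gamma+\ln(4/\delta))/\epsilon^2\rceil$ independent trees from an $\epsilon$-accurate solver, and keep them fixed. For $\mathbf g\in(\mathcal G^+)^k$, let $f_{\mathbf g}=\frac1k\sum_ig_i$. Let $\mathcal O(\mathbf g)$ be the uniform mixture of the trees' outputs on $f_{\mathbf g}$, and let $\Pi_0$ collect these outputs over all $\mathbf g$.

**Lemma 3.2 (Fixed trees).** *We have $|\Pi_0|\le M(k+1)^n$. With probability at least $1-\delta/4$, every $\mathbf g$ satisfies*

$$\frac1k\sum_{i=1}^k u_{\mathcal O(\mathbf g)}(g_i)\ge u^*-2\epsilon .$$

*Proof.* A probe of $f_{\mathbf g}$ has at most $k+1$ possible answers, which gives the first claim.

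For fixed $\mathbf g$, the trees' errors are independent, lie in $[0,1]$ and have mean at most $\epsilon$. Their average exceeds $2\epsilon$ with probability at most $e^{-2M\epsilon^2}$. Take a union bound over at most $e^{k\Gamma}$ tuples. Outside the failure event, $v_{\mathcal O(\mathbf g)}(f_{\mathbf g})\ge v_D(f_{\mathbf g})-2\epsilon$ for all $\mathbf g$ and $D$. Subtract the targets from both sides and take the supremum over $D$. ∎

### 3.1 General Groups and Batched Solvers

Once the cells determine the answers to the first $j-1$ batches, they also determine which states the trees probe next. We refine on those states and recurse.

> **Algorithm 2: Nest$(j,\mathbf C)$**
>
> 1. Pick any $\mathbf g\in C_1\times\dots\times C_k$. If $j=R+1$, return $\mathcal O(\mathbf g)$.
> 2. Let $Z$ be the union of the $j$-th batches of the $M$ trees on $f_{\mathbf g}$.
> 3. Return Refine$(\mathbf C,Z,\text{Nest}(j+1,\cdot))$.

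**Theorem 3.3 (Batched solvers).** *Given OPT and an $\epsilon$-accurate $(n,R)$-solver, Nest$(1,\mathbf C^0)$ with suitable parameters returns a $3\epsilon$-optimal distribution with probability at least $1-\delta$, at cost $K^{O(R)}$.*

*Proof.* See Appendix A.2. ∎

### 3.2 General Groups and Sign-Tolerant Solvers

For a sign-tolerant solver, a single set of states serves all batches.

**Lemma 3.4 (Zero-reward separator).** *Run an $\epsilon$-accurate sign-tolerant solver on $f=0$ independently $M_0=\lceil\log_2(4|\mathcal G^+|^2/\delta)\rceil$ times. Let $Z$ be the set of probed states. With probability at least $1-\delta/4$, all $g,g'\in\mathcal G^+$ that agree on $Z$ satisfy*

$$|v_D(g-g')-v_{D'}(g-g')|\le4\epsilon\qquad\text{for all }D,D'\in\Delta\Pi .$$

*Proof.* Fix $f=g-g'$ and let $\omega=\sup_\pi v_\pi(f)-\inf_\pi v_\pi(f)$. Let $E$ be the event that a random tree, run on $0$, probes no state where $f\neq0$.

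On $E$, the tree outputs the same policy on $0$, $f$ and $-f$. Its errors on $f$ and $-f$ then sum to exactly $\omega$. Errors are nonnegative, so $\omega\Pr[E]\le2\epsilon$.

If $\omega>4\epsilon$, then $\Pr[E]<1/2$, so $f$ vanishes on $Z$ with probability at most $2^{-M_0}$. A union bound over pairs finishes the proof. ∎

Groups that agree on $Z$ may still receive very different rewards. The lemma says that no policy can change the difference by much, so any one policy identifies a nearly worst group in each cell.

> **Algorithm 3: ZeroRefine**
>
> 1. Build $Z$ as in Lemma 3.4, and let $\pi_0$ be the output of one of those runs.
> 2. Form an estimate $\hat u_0$ of $u_{\pi_0}$ as in Algorithm 1.
> 3. Define Inner$(\mathbf C)=\mathcal O(\mathbf g)$, where $g_i$ minimizes $\hat u_0$ over $C_i$.
> 4. Return Refine$(\mathbf C^0,Z,\text{Inner})$.

**Theorem 3.5 (Sign-tolerant solvers).** *Given OPT and an $\epsilon$-accurate sign-tolerant $(n,R)$-solver, Algorithm 3 with suitable parameters returns a $7\epsilon$-optimal distribution with probability at least $1-\delta$, at cost $K^{O(1)}$.*

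*Proof.* See Appendix A.3. ∎

Algorithm 3 runs the solver only on nonnegative functions. Sign tolerance enters only in the analysis.

**Corollary 3.6 (Constrained problem).** *Suppose the constraints $v_D(g)\ge\alpha$, $g\in\mathcal G$, are feasible, and let $\beta^*$ be the supremum of $v_D(\mathbf 1)$ under them. Under the hypotheses and cost bound of either theorem, one can find with probability $1-\delta$ a $D$ with $v_D(\mathbf 1)\ge\beta^*-10\epsilon$ and $\min_{g\in\mathcal G}v_D(g)\ge\alpha-9\epsilon$.*

*Proof.* For each $\beta\in\{0,\epsilon,2\epsilon,\dots\}\cap[0,1]$, solve (1) to within $7\epsilon$. Estimate the attained objective to within $\epsilon$ using fresh episodes and OPT, dividing $\delta$ among all these steps. Keep the largest $\beta$ whose estimate is at least $-8\epsilon$. The grid point in $(\beta^*-\epsilon,\beta^*]$ qualifies, since it has $u^*\ge0$. The distribution we keep has objective at least $-9\epsilon$. ∎

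### 3.3 A Matching Lower Bound

We give the reduction one more tool. The *opaque oracle* takes any real linear combination of previously returned groups and outputs an exactly optimal policy, revealing no probes. The theorem therefore shows that few probes and sign tolerance must be properties of the same solver.

**Theorem 3.7 (Lower bound).** *Let $B\ge2$ and $R\ge1$ be integers, let $N=B^R-1$, and take $\alpha=\beta=0$. There is an $n=O(R^2B\log B/\epsilon)$ and a known deterministic MDP with two actions, $r\equiv1$ and $H=O(n)$, together with a distribution over instances on it, such that:*

- *Every instance has $\ln|\mathcal G|=O(n)$ and $u^*=1/2$. It comes with OPT, an opaque oracle and a deterministic $\epsilon$-accurate $(n,R)$-solver.*
- *Every randomized reduction of cost at most $N$ outputs, with probability at least $0.98$, a $D$ with $\min_{g\in\mathcal G}v_D(g)\le0.26$. This holds even if episodes and computation are free.*

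*Proof.* See Appendix A.4. ∎

The instance is a row of $N$ locks with secret keys. Each group knows an initial segment of the keys, and the solver uses $B$-ary search to find a lock that most of the given mixture cannot open. The search exposes a few distant locks. The class contains every possible guess at those locks, so OPT reveals nothing about their keys.

**Corollary 3.8 (Optimal cost).** *Fix $\epsilon=\delta=0.01$, and consider instances with $H,\Gamma\le n^2$ and an $\epsilon$-accurate $(n,R)$-solver. For large $n$ and $1\le R\le n^{1/3}$, the least worst-case cost of finding a $0.1$-optimal distribution is $n^{\Theta(R)}$. With $R$ unrestricted, it is at least $2^{\Omega(\sqrt n)}$.*

*Proof.* The upper bound is Theorem 3.3. For the first lower bound, apply Theorem 3.7 with $B=\Theta(n/(R^2\log n))\ge n^{1/4}$. For the second, take $B=2$ and $R=\Theta(\sqrt n)$. ∎

## 4 Conclusion and Future Work

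The queries of an RL algorithm can replace a separator set. When the algorithm is trusted only on Lagrangian rewards, the price is exponential in its number of batches, and no black-box reduction avoids this. When it is also trusted on differences of group rewards, the price is polynomial for every group class.

**Limitations and Future Work.** Our polynomials have large degree, and we report no experiments. The constant in the exponent of $n^{\Theta(R)}$ remains open. We assume Boolean groups, an exact OPT oracle, and output policies that do not consult $f$ again when executed. Fairness holds in expectation over the mixture. The lower bound does not cover reductions that inspect the solver's code.

## A Appendix

### A.1 Proof of Lemma 3.1

Condition on the history before round $t$. For $\xi\in[0,\sigma]^Z$, write $F_\xi(g)=L_{t-1}(g)+\langle\xi,g|_Z\rangle$. For almost every $\xi$, the minimizers of $F_\xi$ over $C_i$ agree on $Z$, and so determine a cell $C_i(\xi)\subseteq C_i$. Define

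$$\bar\Phi_t(D)=\frac1k\sum_i\mathbb E_\xi\min_{g\in C_i(\xi)}u_D(g).$$

**Concentration.** We claim that each of the following fails with probability at most $\delta'$:

$$\max_g|\hat u_t(g)-u_{D_t}(g)|\le\gamma,\tag{3}$$

$$\Phi(D,\mathbf C_t)\le\bar\Phi_t(D)+3\gamma\quad\text{for all }D\in\Delta\Pi_0.\tag{4}$$

Statement (3) follows from Hoeffding's inequality and a union bound over $\mathcal G^+$.

For (4), we sparsify as in Lipton and Young (1994). Let $p=\lceil\Gamma/\gamma^2\rceil$, so that $2|\mathcal G^+|e^{-2p\gamma^2}<1$. Sampling $p$ policies from $D$ shows that some uniform mixture $D'$ of $p$ members of $\Pi_0$ has $\max_g|u_D(g)-u_{D'}(g)|\le\gamma$.

For fixed $D'$, the quantity $\Phi(D',\mathbf C_t)$ averages $k$ independent variables in $[-1,1]$ and has mean $\bar\Phi_t(D')$. It exceeds its mean by $\gamma$ with probability at most $e^{-k\gamma^2/2}$. There are at most $|\Pi_0|^p$ choices of $D'$, so by (2) the total failure probability is at most $\delta'$. Replacing $D'$ by $D$ changes each side by at most $\gamma$, which proves (4).

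From now on, assume that (3) and (4) hold in all rounds.

**Stability.** Call $g\in C_i$ *near-minimal* if $F_\xi(g)\le\min_{C_i}F_\xi+2$. Fix $s\in Z$ on which $C_i$ is not constant, and fix all coordinates of $\xi$ except $\xi_s$. The minima of $F_\xi$ over members with $g(s)=0$ and with $g(s)=1$ are $a_0$ and $a_1+\xi_s$, for constants $a_0,a_1$.

Two near-minimal groups can differ at $s$ only if $|a_1+\xi_s-a_0|\le2$. This has probability at most $4/\sigma$. Hence, except with probability $4m/\sigma=\gamma/2$, every near-minimal group lies in $C_i(\xi)$.

**Telescoping.** Let

$$\Psi_t=\frac1k\sum_i\mathbb E_\xi\min_{g\in C_i}\big[L_t(g)+\langle\xi,g|_Z\rangle\big],$$

where $\xi$ is fresh and $L_t$ is held fixed. Let $g'$ minimize $F_\xi+\hat u_t$ over $C_i$. Then

$$\min_{C_i}(F_\xi+\hat u_t)-\min_{C_i}F_\xi\ge\hat u_t(g').$$

Since $|\hat u_t|\le1$, the group $g'$ is near-minimal, so it lies in $C_i(\xi)$ except with probability $\gamma/2$. Using this, then (3), then (4),

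$$\Psi_t-\Psi_{t-1}\ \ge\ \frac1k\sum_i\mathbb E_\xi\min_{C_i(\xi)}\hat u_t-\gamma\ \ge\ \bar\Phi_t(D_t)-2\gamma\ \ge\ \Phi(D_t,\mathbf C_t)-5\gamma .$$

We have $\Psi_0\ge0$. By (3) and $m\sigma\le T\gamma$,

$$\Psi_T\le\frac1k\sum_i\min_{C_i}L_T+m\sigma\le T\,\Phi(\bar D,\mathbf C)+2T\gamma .$$

Summing over $t$ and dividing by $T$ proves the lemma. ∎

### A.2 Proof of Theorem 3.3

**Parameters.** Take $\gamma=\epsilon/(7R)$, $m=nM$ and $\delta'=\delta/(4RT^R)$. The numbers $M$, $m$ and $T$ are polynomial in $K$ and $k$. By Lemma 3.2, the right side of (2) is at most $K^{O(1)}\ln(k+1)$. Hence some $k=K^{O(1)}$ satisfies (2), and we fix it.

Refine is invoked at most $RT^{R-1}$ times, so the cost is $K^{O(R)}$. Every call of Nest returns an element of $\Delta\Pi_0$. Apply Lemma 3.1 to each invocation, conditionally on the trees and on the history at its start. With probability at least $1-\delta/4-\delta/2$, the conclusion of Lemma 3.2 holds and that of Lemma 3.1 holds for every invocation. Assume this event.

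**Invariant.** In each call Nest$(j,\mathbf C)$, all tuples in $C_1\times\dots\times C_k$ give every tree the same answers in its first $j-1$ batches.

This is vacuous for $j=1$. If it holds at level $j$, then all these tuples lead to the same $j$-th batches, whose union is $Z$. Each cell passed to level $j+1$ fixes the values on $Z$, so the invariant is preserved.

**Induction.** At level $R+1$, the distribution $D=\mathcal O(\mathbf g)$ is therefore the same for every tuple in the product. Apply Lemma 3.2 to the tuple whose $i$-th entry minimizes $u_D$ over $C_i$. This gives $\Phi(D,\mathbf C)\ge u^*-2\epsilon$.

By Lemma 3.1 and downward induction, each call at level $j$ returns a $D$ with

$$\Phi(D,\mathbf C)\ge u^*-2\epsilon-7\gamma(R+1-j).$$

At $j=1$ the right side is $u^*-3\epsilon$. ∎

### A.3 Proof of Theorem 3.5

Take $\gamma=\epsilon/9$, $m=nM_0$ and $\delta'=\delta/(6T)$. As in Appendix A.2, some $k=K^{O(1)}$ satisfies (2). Refine is invoked once, so the cost is $K^{O(1)}$.

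The conclusions of Lemmas 3.1, 3.2 and 3.4, and the bound $\max_g|\hat u_0(g)-u_{\pi_0}(g)|\le\gamma$, all hold except with probability $\delta/2+(2T+1)\delta'\le\delta$. Assume that they do.

Consider a call Inner$(\mathbf C)$ that returns $D=\mathcal O(\mathbf g)$. Any $g\in C_i$ agrees with $g_i$ on $Z$. The targets do not depend on the policy, so Lemma 3.4 and the choice of $g_i$ give

$$u_D(g)-u_D(g_i)\ \ge\ u_{\pi_0}(g)-u_{\pi_0}(g_i)-4\epsilon\ \ge\ -2\gamma-4\epsilon .$$

With Lemma 3.2, this yields $\Phi(D,\mathbf C)\ge u^*-6\epsilon-2\gamma$. Lemma 3.1 then gives $\Phi(\bar D,\mathbf C^0)\ge u^*-6\epsilon-9\gamma=u^*-7\epsilon$. ∎

### A.4 Proof of Theorem 3.7

Set

$$c=\lceil2/\epsilon\rceil,\quad \ell=\lceil\log_2(100NBR)\rceil,\quad S=Nc\ell+N+1,\quad d=\lceil\log_2(10^4NS)\rceil,$$

and let $n=1+R(B-1)c\ell$.

**The MDP.** The states form a complete binary tree of depth $d$. Episodes start at the root, the two actions move to the two children, and leaves are absorbing. Take $r\equiv1$ and $H=2d$. Groups will contain only leaves, so $v_D(g)$ is half the probability of reaching a leaf in $g$.

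Each *lock* $i\in\{1,\dots,N\}$ has an independent uniform *key* $y_i\in\Sigma=\{1,\dots,c\}^\ell$. There are $S$ *special* leaves:

- *key leaves* $x_{i,j,a}$, for $1\le i\le N$, $1\le j\le\ell$ and $1\le a\le c$;
- leaves $w_1,\dots,w_{N+1}$.

Their positions form a uniformly random injection into the leaves other than $0^d$.

**Search intervals.** Start from the interval $(0,B^R]$, and repeatedly split each interval into $B$ equal parts until the length is one. An interval of length greater than one *tests* the $B-1$ locks at its splitting points.

For $0\le t\le N$, let $I_t$ be the set of locks tested by intervals with left endpoint at most $t$. These sets increase with $t$, and $I_t\supseteq\{1,\dots,t\}$. Put $J_t=I_t\setminus\{1,\dots,t\}$. An interval that contributes to $J_t$ contains $t+1$, and there is one such interval at each depth. Thus $|J_t|\le(B-1)R$.

**The groups.** A sequence of *guesses* $e_1,\dots,e_N\in\Sigma\cup\{\bot\}$ defines the group consisting of:

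- each $x_{i,j,a}$ such that $e_i\ne\bot$ and the $j$-th symbol of $e_i$ is $a$;
- each $w_i$ with $i\le N$ and $e_i\ne y_i$;
- the leaf $w_{N+1}$.

A group of *stage* $t$ has $e_i=y_i$ for $i\le t$, arbitrary guesses on $J_t$, and $\bot$ elsewhere. Let $\mathcal G$ consist of the groups of stages $0,\dots,N$. Then

$$|\mathcal G|\le B^R(c^\ell+1)^{(B-1)R},$$

so $\ln|\mathcal G|=O(n)$. Every group contains $w_{N+1}$, so $u^*=1/2$.

OPT names a group by its stage and its free guesses. It breaks ties by least stage, and then lexicographically in the free guesses. The opaque oracle returns the policy that walks to the first maximizing leaf in this order: $0^d$, then $w_1,\dots,w_{N+1}$, then the key leaves by label. All remaining leaves have the same value as $0^d$.

**The solver.** The solver probes the root in its first batch and writes $\bar f=f-f(\text{root})$. To test lock $i$, it probes all key leaves of $i$. The lock *passes* if, for every $j$, both of the following hold:

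- the numbers $\bar f(x_{i,j,1}),\dots,\bar f(x_{i,j,c})$ are nonnegative and sum to at most one;
- the number indexed by the $j$-th symbol of $y_i$ is at least $\epsilon$.

In each batch, the solver tests the locks of its current interval. It moves to the subinterval ending at the first lock that fails, or to the last subinterval if none fails. Thus the left endpoint is always $0$ or a lock that passed, and the right endpoint is always $N+1$ or a lock that failed. After $R$ batches it reaches an interval $(i-1,i]$, and it outputs the policy that walks to $w_i$. It makes $n$ probes.

To check accuracy, let $f=\lambda_{\mathbf 1}\mathbf 1+\sum_g\lambda_gg$ be a convex combination. Then $\bar f=\sum_g\lambda_gg$, and the first condition of the test always holds. If $i=N+1$, then $f(w_i)=1$. Otherwise lock $i$ failed the second condition, so the groups with $e_i=y_i$ have total weight below $\epsilon$. Hence $f(w_i)>1-\epsilon$. Since $f\le1$ and $f$ is constant on internal states, the solver is $\epsilon$-accurate.

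**A simulation.** Let the *level* $t$ be the number of calls made so far to the solver and the opaque oracle. Each such call is made at a level $t<N$. Let $W_t$ consist of $w_1,\dots,w_t$ and the key leaves of the locks in $I_t$. At level $t$, answer the reduction as follows:

1. In evaluations and OPT calls, treat special leaves outside $W_t$ as belonging to no group.
2. Let OPT search only stages at most $t$.
3. In solver calls, let every lock above $t$ fail.
4. In opaque calls, treat every returned group as containing all $w_i$ with $i>t$.

Under rule 3, the solver's left endpoint never exceeds $t$. It therefore names only the root and leaves of $W_t\cup\{w_{t+1}\}$.

Groups of stage at most $t$ contain no key leaf outside $W_t$. By rule 4 and the tie-breaking order, the opaque oracle names only $0^d$ or a leaf of $W_t\cup\{w_{t+1}\}$.

Both kinds of call raise the level, and $W_t\cup\{w_{t+1}\}\subseteq W_{t+1}$. So the simulated view at level $t$ is determined by the reduction's coins, the keys $y_1,\dots,y_t$, and the positions of $W_t$. Given that view, the other keys are uniform, and the other special leaves are placed uniformly among the unused positions.

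**Comparison with the real oracles.** Consider three events in the simulation, where $t$ is the current level:

- (a) The reduction passes a special leaf outside $W_t$ to OPT or to a group.
- (b) The answers supplied in a solver call would make a tested lock above $t$ pass.
- (c) OPT returns a group with $e_i=y_i$ for some $i>t$.

Until one of these occurs, the real and simulated answers coincide. This is immediate for evaluations, solver calls and opaque calls. For OPT, take any group of stage above $t$. The stage-$t$ group with the same guesses on $J_t$ agrees with it on all of $W_t$. Hence, in the absence of (a), the real minimizer of least stage has stage at most $t$.

We now bound the probabilities of these events.

- Each named state causes (a) with probability at most $S/(2^d-1-S)\le1/(5000N)$.
- Answers that satisfy the first condition of a test give value at least $\epsilon$ to at most $1/\epsilon\le c/2$ symbols per position. A lock with a uniform key therefore passes with probability at most $2^{-\ell}$. So a solver call causes (b) with probability at most $BR\,2^{-\ell}$.
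- An OPT call causes (c) with probability at most $BR\,c^{-\ell}\le BR\,2^{-\ell}$.

Over a run of cost at most $N$, the total is at most $0.0002+0.01$.

**The output.** Let $t\le N$ be the final level of the simulation. Let $\rho$ be the probability that the output $D$ reaches a special leaf outside $W_t$. The output is determined by the view, so $\mathbb E\rho\le1/5000$. By Markov's inequality, $\rho\le0.04$ except with probability $0.005$.

Let $g^0$ and $g^1$ be the groups of stages $0$ and $t$ whose free guesses are all $\bot$. The first contains no key leaf, and the second contains none of $w_1,\dots,w_t$. They therefore intersect only in special leaves outside $W_t$, and

$$\min\{v_D(g^0),v_D(g^1)\}\le\frac{1+\rho}{4}\le0.26 .$$

The failure probabilities sum to less than $0.02$, which completes the proof. ∎
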